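# THE EDGE OF STABILITY OF AN ARBITRARY LEARNING RATE SCHEDULE FOR SGD ON SMOOTH CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lee & Jang (2023) locate the edge of stability of stochastic gradient descent (SGD) by a one-step quadratic criterion involving a concentration measure $\rho_b$ of the batch gradient. We give a worst-case characterization for every predetermined learning rate schedule, with arbitrarily long steps, on smooth convex losses. One scalar recursion bounds the final error from above and below, up to universal constant factors in the error and, when $\rho_b\le 1/2$, in the noise level. The lower bound uses quadratics, so in this regime non-quadraticity is no worse than a constant multiple of the noise. We then assume $\rho_b\ge\rho$ throughout training. For every fixed $\rho\in(0,1)$, the best worst-case rate of $N$ steps of plain SGD is $N^{-1-\Theta(\sqrt\rho)}$. A schedule alone therefore accelerates SGD polynomially at a fixed batch size. No rule that stays in the one-step stable region can do so.

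## 1 INTRODUCTION

Gradient descent (GD) on neural networks often runs at learning rates that the classical descent lemma does not cover (Cohen et al., 2021). For mini-batch SGD, Lee & Jang (2023) showed that one step on a quadratic raises the expected loss exactly when an interaction-aware sharpness exceeds $2\rho_b/\eta$. Here $\eta$ is the learning rate, and $\rho_b\in[0,1]$ measures how concentrated the batch gradients are. They proposed keeping $\eta/\rho_b$ fixed as the batch size $b$ varies, which they call the Linear and Saturation Scaling Rule (LSSR).

A one-step quadratic criterion leaves three questions open. A schedule may enter the unstable region and recover, so which schedules are stable as a whole? Long steps invalidate the quadratic approximation, so how much does non-quadraticity change the answer? Finally, does SGD gain anything from instability?

We answer these questions in the worst case over smooth convex losses and unbiased gradient noise (Section 2). Our main tool is a maximal inequality for gradient norms that places no restriction on the size of the predetermined learning rates (Section 4.1). It reduces SGD to an explicit scalar recursion, which quadratics match up to constants in the error and the noise level when the noise is at least as large as the gradient (Section 4.2). This locates, within a universal factor, the concentration at which any given schedule loses stability (Section 4.3).

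We then optimize the schedule under the assumption $\rho_b\ge\rho$ (Section 5). The best convergence exponent lies between $1+\sqrt\rho/1400$ and $1+\frac2\pi\arcsin\sqrt\rho$. For $\rho<1$, it is at most $1$ inside the stable region of Lee & Jang. Our constants are large and have not been optimized.

## 2 GRADIENT NOISE AND LEARNING RATE SCHEDULES

Appendix A collects the notation. Let $L$ be a convex loss on a Euclidean space with a $1$-Lipschitz gradient. Other smoothness constants are covered by rescaling. Assume that $L$ has a minimizer $\theta_*$, with $L(\theta_*)=0$ and $\|\theta_0-\theta_*\|\le R$.

A *schedule* is a deterministic sequence $\eta_1,\dots,\eta_N>0$. Its partial sums are $\tau_t=\eta_1+\dots+\eta_t$, with $\tau_0=0$. SGD is the iteration

$$\theta_t=\theta_{t-1}-\eta_tg_t,\qquad \mathbb E[g_t\mid\mathcal F_{t-1}]=\nabla L(\theta_{t-1}),\tag{1}$$

where $\mathcal F_t$ is the history up to step $t$. The noise may depend on the history in any way, subject to

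$$\mathbb E\big[\|g_t-\nabla L(\theta_{t-1})\|^2\mid\mathcal F_{t-1}\big]\le\nu\|\nabla L(\theta_{t-1})\|^2+\sigma^2.\tag{2}$$

Averaging $b$ independent samples divides both $\nu$ and $\sigma^2$ by $b$.

The concentration measure of Lee & Jang is $\rho_b=\|\nabla L\|^2/\mathbb E\|g\|^2$. Thus $\rho_b\ge\rho$ along the trajectory exactly when (2) holds with $\sigma=0$ and $\nu=1/\rho-1$. We call this *concentration $\rho$*. It is also known as the strong growth condition. Writing $H$ for the Hessian and $S_b=\mathbb E[gg^\top]$, their *stable region* is

$$\mathrm{tr}(HS_b)/\|\nabla L\|^2\le 2/\eta.\tag{3}$$

For a given schedule, let $\mathcal E_{\rm cvx}(\nu)$ be the supremum of $\mathbb EL(\theta_N)$ over all dimensions, losses, initial points and noises as above, with $R$ and $\sigma$ fixed. Let $\mathcal E_{\rm quad}(\nu)$ be the same supremum over quadratic losses.

**Definition 1** (Amplification)**.** For $k\ge0$, put $M_N=1$ and, for $t=N-1,\dots,0$,

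$$M_t=\frac1{1+\tau_N-\tau_t}+k\max_{t\le v<N}\frac{\sum_{s=t}^{v}\eta_{s+1}^2M_{s+1}}{(1+\tau_v-\tau_t)^2}.\tag{4}$$

Define $\Psi(k)=M_0R^2+\sigma^2\sum_{t=1}^N\eta_t^2M_t$.

The number $M_t$ represents the final error caused by a unit squared displacement at time $t$. The first term in (4) is its direct effect. The second is its effect through the later steps whose gradients it enlarges.

## 3 RELATED WORK

Stability criteria for SGD are usually derived on a quadratic model with a constant learning rate (Wu et al., 2018; Lee & Jang, 2023; Mulayoff & Michaeli, 2024; Andreyev & Beneventano, 2024). Such models predict batch size effects well in experiments (Zhang et al., 2019; Meterez et al., 2026). Theorem 2 gives a worst-case reduction to quadratics for convex losses and arbitrary schedules.

For GD, long steps give the rate $N^{-\log_2(1+\sqrt2)}$ on smooth convex losses (Altschuler & Parrilo, 2025). This exponent is optimal for deterministic predetermined schedules (Ye & Liu, 2026; Jeong & Hong, 2026). Agarwal et al. (2021) study perturbed Chebyshev schedules on quadratics, and Bai & Zhou (2026) design long-step schedules for strongly convex stochastic problems. Under strong growth, constant-step SGD has rate $O(1/N)$ (Schmidt & Le Roux, 2013), and momentum gives $O(1/N^2)$ (Vaswani et al., 2019). We know of no earlier exponent above $1$ for plain SGD with a fixed batch size on the whole smooth convex class.

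Our proofs borrow several ideas. Comparing a stretch of iterates with its two endpoints appears in the gluing argument of Altschuler & Parrilo (2025). Convexity of deterministic loss curves is studied by Barzilai et al. (2025). Lemma 9 is the suffix-averaging argument of Shamir & Zhang (2013); see Defazio et al. (2023) for general schedules. Opening one new coordinate per step is standard in lower bounds (Harvey et al., 2019). The exponent in Theorem 5 is that of Szegő's (1925) Markov inequality at a corner. The new ingredient is the use of an isotonic regression path to combine the endpoint comparisons.

## 4 THE EDGE OF STABILITY OF A SCHEDULE

### 4.1 A MAXIMAL INEQUALITY FOR GRADIENT NORMS

Write

$$F_t=\mathbb EL(\theta_t),\qquad G_t=\mathbb E\|\nabla L(\theta_t)\|^2,\qquad w_t=\mathbb E\|\theta_t-\theta_{t-1}\|^2,$$

with the convention $\theta_{-1}=\theta_*$. Our starting point is that the expected loss is approximately convex as a function of $\tau$. For all $0\le i<j\le N$, Lemma 7 gives the trapezoid inequality

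$$\sum_{t=i+1}^j\eta_tF_{t-1}\le(\tau_j-\tau_i)\frac{F_i+F_j}2+\frac12\sum_{t=i+1}^jw_t.$$

Combining such inequalities over all time scales controls the slope of the loss curve, and hence the gradients.

**Theorem 1.** *Let $L$ be as in Section 2. Run (1) with any schedule and square-integrable $g_t$. For weights $c_0,\dots,c_N\ge0$, define*

$$c_t^*=\max_{t\le v\le N}\frac{c_t+\dots+c_v}{(1+\tau_v-\tau_t)^2}.$$

*Then*

$$\sum_{s=0}^Nc_sG_s\le240\sum_{t=0}^Nc_t^*w_t.\tag{5}$$

See Appendix B.1 for the proof. A single weight gives $G_N\le240\sum_tw_t/(1+\tau_N-\tau_t)^2$. Summing such bounds would replace the maximum in $c_t^*$ by a sum over scales and lose a logarithm. Keeping the maximum allows a matching lower bound.

### 4.2 THE COST OF NON-QUADRATICITY

**Theorem 2.** *For every schedule and all $\nu,\sigma,R\ge0$,*

$$\tfrac1{32}\Psi(\nu/32)\le\mathcal E_{\rm quad}(\nu)\le\mathcal E_{\rm cvx}(\nu)\le2\Psi\big(240(1+\nu)\big).\tag{6}$$

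*In particular,*

$$\mathcal E_{\rm cvx}(\nu)\le64\,\mathcal E_{\rm quad}\big(7680(1+\nu)\big).\tag{7}$$

The proof is in Appendix B.2. If $\nu\ge1$, then $1+\nu\le2\nu$. In this regime, every guarantee for the quadratic class transfers to all smooth convex losses, at the price of universal factors in the batch size and the error.

The term $1+\nu$ in (7) cannot be replaced by $\nu$. Without noise, Chebyshev steps give $O(N^{-2})$ on quadratics, which no schedule attains on the convex class (Ye & Liu, 2026).

**Remark.** The function $\Psi$ can grow very quickly in $k$. Theorem 2 locates the noise level that a schedule tolerates. It does not determine the error at a fixed noise level up to a constant.

### 4.3 LOCATING THE EDGE

Fix an infinite schedule, with $\sigma=0$ and $R=1$. Call it *stable at concentration $\rho$* on a class of losses if its worst-case error on that class is bounded in $N$. Let $\rho_{\rm cvx}$ and $\rho_{\rm quad}$ be the infima of such $\rho\in(0,1]$, taken to be $1$ if there is none. Let $k_*\in[0,\infty]$ be the supremum of those $k$ for which $M_0$ is bounded in $N$. Since $M_0$ is nondecreasing in $k$, (6) immediately gives the following.

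**Corollary 3.** *For every infinite schedule,*

$$\frac1{1+32k_*}\le\rho_{\rm quad}\le\rho_{\rm cvx}\le\min\Big\{1,\frac{240}{k_*}\Big\}.$$

Both edges are therefore of order $\min\{1,1/k_*\}$. A constant learning rate $\eta\le1$ has $1/(2\eta)\le k_*\le4/\eta$ (Appendix B.2). Its edge is at $\rho\asymp\eta$, in agreement with LSSR.

## 5 A SCALING RULE FOR THE CONVERGENCE EXPONENT

We now take $\sigma=0$ and choose the schedule.

**Theorem 4.** *There is a universal constant $C$ with the following property. For every $\rho\in(0,1]$ and $N\ge1$, there is a schedule of at most $N$ steps, depending only on $\rho$ and $N$, whose last iterate satisfies*

$$\mathbb EL(\theta_{\rm last})\le CR^2(\rho N)^{-1-\sqrt\rho/1400}$$

*for every loss as in Section 2 and every unbiased gradient estimator with concentration $\rho$.*

Appendix B.3 gives the schedule. It consists of short base steps and a hierarchy of long steps, each preceded by a cool-down and followed by a warm-up. The base steps scale as $\rho$, as in LSSR. The ratio of a long step to the total length of its cool-down scales as $\sqrt\rho$, as in the square root rule of Hoffer et al. (2017).

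If $L$ is also $1/\kappa$-strongly convex, then $\|\theta-\theta_*\|^2\le2\kappa L(\theta)$. Repeating the schedule then halves the expected squared distance every $O(\rho^{-1}\kappa^{1/p})$ steps, where $p=1+\sqrt\rho/1400$.

The order $\sqrt\rho$ of the gain cannot be improved, even by adaptive rules.

**Theorem 5.** *For every $\rho\in(0,1)$ and $N\ge1$, there are a convex $1$-smooth quadratic, an initial point at distance $R$ from its minimizer, and an unbiased estimator with concentration $\rho$, such that*

$$L(\theta_N)\ge\frac{1-\rho}{1200}R^2N^{-1-\frac2\pi\arcsin\sqrt\rho}$$

*for every realization of the noise and all nonnegative learning rates, however they are chosen.*

Since $\frac2\pi\arcsin x\le x$ on $[0,1]$, the optimal exponent is $1+\Theta(\sqrt\rho)$. Reaching it requires unstable steps.

**Proposition 6.** *For every $\rho\in(0,1)$ and $N\ge1$, there is an instance of the same kind on which any nonnegative learning rates satisfying (3) at every step give*

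$$L(\theta_N)\ge\frac{R^2}8\min\Big\{1,\frac{1-\rho}{4\rho N}\Big\}.$$

Both lower bounds are proved in Appendix B.4.

**Remark.** Our lower bounds use general estimators satisfying (2), which need not be gradients of convex sample losses. For predetermined schedules, the bound of Theorem 5 also holds in expectation for one-dimensional least squares with ordinary mini-batches (Appendix B.4).

## 6 CONCLUSION

On smooth convex losses, recursion (4) determines the worst-case edge of stability of every predetermined schedule up to a universal factor. Quadratics determine it to the same accuracy. At any fixed concentration $\rho\in(0,1)$, suitably spaced long steps raise the convergence exponent by $\Theta(\sqrt\rho)$, and leaving the one-step stable region is necessary for this gain. The exact exponent and the extension to nonconvex losses remain open.

## REFERENCES

- N. Agarwal, S. Goel, C. Zhang. Acceleration via fractal learning rate schedules. ICML, 2021.
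- J. Altschuler, P. Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. Mathematical Programming, 2025.
- A. Andreyev, P. Beneventano. Edge of stochastic stability. arXiv:2412.20553, 2024.
- L. Bai, B. Zhou. Accelerating stochastic gradient method using large stepsize for smooth strongly convex minimization. arXiv:2608.15035, 2026.
- G. Barzilai, O. Shamir, M. Zamani. Are convex optimization curves convex? Preprint, 2025.
- J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR, 2021.
- A. Defazio, A. Cutkosky, H. Mehta, K. Mishchenko. Optimal linear decay learning rate schedules and further refinements. Preprint, 2023.
- N. Harvey, C. Liaw, Y. Plan, S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. COLT, 2019.
- E. Hoffer, I. Hubara, D. Soudry. Train longer, generalize better. NeurIPS, 2017.
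- Y. Jeong, Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.
- S. Lee, C. Jang. A new characterization of the edge of stability based on a sharpness measure aware of batch gradient distribution. ICLR, 2023.
- A. Meterez et al. A defense of the quadratic model. arXiv:2607.21716, 2026.
- R. Mulayoff, T. Michaeli. Exact mean square linear stability analysis for SGD. COLT, 2024.
- M. Schmidt, N. Le Roux. Fast convergence of stochastic gradient descent under a strong growth condition. Preprint, 2013.
- O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization. ICML, 2013.
- G. Szegő. Über einen Satz von A. Markoff. Mathematische Zeitschrift, 1925.
- S. Vaswani, F. Bach, M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. AISTATS, 2019.
- L. Wu, C. Ma, W. E. How SGD selects the global minima in over-parameterized learning. NeurIPS, 2018.
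- Y. Ye, K. Liu. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152, 2026.
- G. Zhang et al. Which algorithmic choices matter at which batch sizes? NeurIPS, 2019.

## A NOTATIONS

| Symbol | Meaning |
|---|---|
| $\eta_t$, $\tau_t$ | learning rate of step $t$, and sum of the first $t$ learning rates |
| $\nu$, $\sigma^2$, $\rho$ | relative noise, additive noise, and concentration |
| $F_t$, $G_t$ | expected loss and squared gradient norm at $\theta_t$ |
| $D_t=F_{t-1}-F_t$ | expected decrease at step $t$, possibly negative |
| $w_t$ | expected squared length of step $t$, with $w_0=\lVert\theta_0-\theta_*\rVert^2$ |
| $a_t=(1+\tau_N-\tau_t)^{-1}$ | first term of (4) |

## B PROOFS AND REMARKS

### B.1 PROOF OF THEOREM 1

Let $y$ be square-integrable and $\mathcal F_i$-measurable. Expand $\|\theta_t-y\|^2$, use unbiasedness and convexity, and sum over $i<t\le j$. This gives

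$$\mathbb E\|\theta_j-y\|^2+2\sum_{t=i+1}^j\eta_t\big(F_{t-1}-\mathbb EL(y)\big)\le\mathbb E\|\theta_i-y\|^2+\sum_{t=i+1}^jw_t.\tag{8}$$

**Lemma 7.** *For $0\le i<j\le N$ and $\frac{\tau_i+\tau_j}2\le z\le\tau_j$,*

$$2\sum_{t=i+1}^j(\tau_t-z)D_t\le\sum_{t=i+1}^jw_t,\qquad 2\sum_{t=1}^j\tau_tD_t\le\sum_{t=0}^jw_t.\tag{9}$$

*Proof.* Let sums run over $i<t\le j$, and put $\Delta=\mathbb E\|\theta_j-\theta_i\|^2$. Summation by parts gives

$$\sum\eta_t(F_{t-1}-F_i)=\sum(\tau_t-\tau_j)D_t,\qquad\sum\eta_t(F_{t-1}-F_j)=\sum(\tau_t-\tau_i)D_t.$$

Apply (8) with $y=\theta_i$, and then with $y=\mathbb E[\theta_j\mid\mathcal F_i]$. In the second case, Jensen's inequality gives $\mathbb EL(y)\le F_j$ and $\mathbb E\|\theta_i-y\|^2\le\Delta$. We obtain

$$2\sum(\tau_t-\tau_j)D_t\le\sum w_t-\Delta,\qquad 2\sum(\tau_t-\tau_i)D_t\le\sum w_t+\Delta.$$

A convex combination with weight at least $1/2$ on the first inequality proves the first claim. For the second, take $i=0$ and $y=\theta_*$ in (8), and use $F_j\ge0$. $\square$

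**Lemma 8.** *Let $\omega_0=0$ and $\omega_1,\dots,\omega_N\ge0$. Suppose that $m_0,\dots,m_N\ge0$ satisfy*

$$\sum_{u=t+1}^v\eta_u(\omega_u-\omega_t)\le m_t(\tau_v-\tau_t)^2\qquad(0\le t<v\le N),\tag{10}$$

$$\omega_t-\omega_u\le2m_t(\tau_t-\tau_u)\qquad(0\le u<t\le N).\tag{11}$$

*Then $\sum_{t=1}^N\omega_tD_t\le\sum_{t=0}^Nm_tw_t$.*

*Proof.* For $m\ge0$, put $y_t(m)=2m\tau_t-\omega_t$, so that $y_0=0$. Let $\hat y(m)$ be the projection of $(y_1,\dots,y_N)$ onto the cone $\{0\le x_1\le\dots\le x_N\}$ for the squared norm $\sum\eta_tx_t^2$. All means below are weighted by $\eta_t$.

Call a maximal run of indices on which $\hat y$ is constant a *block*. A final segment of a block can be raised slightly without leaving the cone. An initial segment can be lowered slightly if the value of the block is positive. Optimality therefore implies two facts.

- The mean of $y$ over any final segment of a block is at most the value of the block.
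- If the value is positive, the mean over any initial segment is at least that value.

In particular, the value of a positive block is the mean of $y$ over it.

*An integral representation of $\omega$.* For a positive block $B=\{i+1,\dots,j\}$, let $z_B$ be the mean of $\tau_t$ over $B$. Since $2\eta_t\tau_t\ge\tau_t^2-\tau_{t-1}^2$, we have $\frac{\tau_i+\tau_j}2\le z_B\le\tau_j$. For the block of value zero, if there is one, put $z_B=0$.

There are finitely many block patterns, where a pattern also records whether the first block has value zero. On the set of $m$ with a given pattern, $\hat y_t(m)$ is affine with slope $2z_{B(t,m)}$, where $B(t,m)$ is the block containing $t$. The map $\hat y$ is Lipschitz, and all but countably many $m$ are limits of other values with the same pattern. Hence $\hat y_t'(m)=2z_{B(t,m)}$ almost everywhere.

Now $\hat y(0)=0$, and $\hat y(m)=y(m)$ for large $m$. Integrating the derivative of $y_t-\hat y_t$ gives $\omega_t=\int_0^\infty2(\tau_t-z_{B(t,m)})\,dm$. Consequently,

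$$\sum_t\omega_tD_t=\int_0^\infty\sum_B\sum_{t\in B}2(\tau_t-z_B)D_t\;dm.\tag{12}$$

*Bounding the integrand.* By (9), a positive block contributes at most $\sum_{t\in B}w_t$, and the zero block contributes at most $w_0+\sum_{t\in B}w_t$. A positive singleton contributes exactly $0$.

Suppose that $m>m_t$. By (11), $y_u<y_t$ for $0\le u<t$. By (10) and the inequality $2\sum_{u=t+1}^v\eta_u(\tau_u-\tau_t)\ge(\tau_v-\tau_t)^2$, the mean of $y$ over $\{t+1,\dots,v\}$ exceeds $y_t$ for every $v>t$.

For $t=0$, this rules out a zero block. For $t\ge1$, consider the block containing $t$. Its final segment starting at $t$ has mean at least $y_t>0$, so the block is positive with value at least $y_t$. Its initial segment ending at $t$ has mean at most $y_t$, so the value is at most $y_t$. One of these inequalities is strict unless the block is $\{t\}$. Hence $\{t\}$ is a positive singleton.

The integrand in (12) is therefore at most $\sum_{t=0}^Nw_t\mathbf 1[m\le m_t]$, and the lemma follows. $\square$

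*Proof of Theorem 1.* For each $s$, let

$$I_s=\{t:0\le t\le s,\ \tau_s-\tau_t\le1\},\qquad V_s=\sum_{t\in I_s}w_t.$$

*Step 1: a local comparison.* We claim that

$$G_s\le10G_{t-1}+4V_s\qquad(t\in I_s).\tag{13}$$

Let $r^2=\max_{t\le u\le s}\mathbb E\|\theta_u-\theta_{t-1}\|^2$. Convexity and Cauchy–Schwarz give $F_{t-1}-F_u\le r\sqrt{G_{t-1}}$ for these $u$. Then (8), with $i=t$ and $y=\theta_{t-1}$, gives $r^2\le V_s+2r\sqrt{G_{t-1}}$. Thus $r^2\le2V_s+4G_{t-1}$. Smoothness gives $G_s\le2G_{t-1}+2r^2$, which proves (13).

*Step 2: from gradients to loss decreases.* Call $s$ *regular* if $0\notin I_s$ and $\eta_t\le1$ for all $t\in I_s$. If $s$ is not regular, some $t\in I_s$ has $G_{t-1}\le w_t$, because $G_{-1}=0$ and $w_t\ge\eta_t^2G_{t-1}$ for $t\ge1$. In that case (13) gives $G_s\le14V_s$.

For regular $s$, put $\psi_s(t)=1-(\tau_s-\tau_t)$ on $I_s$ and $\psi_s(t)=0$ elsewhere. Then

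$$\tfrac12\le\sum_t\eta_t\psi_s(t)\le1.\tag{14}$$

For the lower bound, the sum is an upper Riemann sum of $(1-\tau_s+x)_+$ on $[0,\tau_s]$, and $\tau_s>1$. For the upper bound, the first index $t_0\in I_s$ contributes at most $\psi_s(t_0)$, and the remaining learning rates in $I_s$ sum to $1-\psi_s(t_0)$.

Smoothness gives $\eta_tG_{t-1}\le D_t+w_t/2$. Averaging (13) with weights $\eta_t\psi_s(t)$ yields

$$G_s\le20\sum_t\psi_s(t)D_t+14V_s.$$

Set $\omega_t=\sum_{s\text{ regular}}c_s\psi_s(t)$, and note that $\omega_0=0$. Since $\sum_{s:\,t\in I_s}c_s\le4c_t^*$, we obtain

$$\sum_sc_sG_s\le20\sum_t\omega_tD_t+56\sum_tc_t^*w_t.\tag{15}$$

*Step 3: applying Lemma 8 with $m_t=9c_t^*$.* For $u<t$, we have $\psi_s(t)-\psi_s(u)\le(\tau_t-\tau_u)\mathbf 1[t\in I_s]$. Hence $\omega_t-\omega_u\le4c_t^*(\tau_t-\tau_u)$, which gives (11).

For (10), put $T=\tau_v-\tau_t$. The same one-sided Lipschitz bound and (14) give

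$$\sum_{u=t+1}^v\eta_u\big(\psi_s(u)-\psi_s(t)\big)\le\min\{T^2,1\}.$$

The left side can be positive only if $s>t$ and $\tau_s-\tau_t\le T+1$. These $s$ have total weight at most $(2+T)^2c_t^*$. Since $(2+T)^2\min\{T^2,1\}\le9T^2$, (10) holds.

Lemma 8 and (15) now give (5), because $20\cdot9+56\le240$. $\square$

### B.2 PROOF OF THEOREM 2

Under (2), all second moments are finite by induction on $t$.

**Lemma 9.** $F_N\le2\sum_{t=0}^Na_tw_t$.

*Proof.* Append an exact gradient step with $\eta_{N+1}=1/2$. Then $w_{N+1}=G_N/4\le F_N/2$. Put

$$T_i=\tau_{N+1}-\tau_i,\qquad A_i=\frac1{T_i}\sum_{t=i}^N\eta_{t+1}F_t.$$

For $i<N$, (8) with $y=\theta_i$ and $j=N+1$ gives $2T_{i+1}(A_{i+1}-F_i)\le\sum_{t>i}w_t$. Therefore

$$A_{i+1}-A_i=\frac{\eta_{i+1}}{T_i}(A_{i+1}-F_i)\le\frac12\Big(\frac1{T_{i+1}}-\frac1{T_i}\Big)\sum_{t>i}w_t.$$

Taking $y=\theta_*$ gives $A_0\le\sum_{t\ge0}w_t/(2T_0)$. Summing these inequalities,

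$$F_N=A_N\le\sum_{t=0}^N\frac{w_t}{2T_t}+w_{N+1}.$$

The claim follows from $w_{N+1}\le F_N/2$ and $1/T_t\le2a_t$. $\square$

For both bounds in (6), set $c_s=\eta_{s+1}^2M_{s+1}$ for $s<N$, and $c_N=0$. Then (4) reads $M_t=a_t+kc_t^*$.

*Upper bound.* Take $k=240(1+\nu)$. We have $w_0\le R^2$ and $w_t\le\eta_t^2((1+\nu)G_{t-1}+\sigma^2)$. Theorem 1 gives

$$\sum_tM_tw_t\le\Psi(k)+(1+\nu)\sum_sc_sG_s\le\Psi(k)+k\sum_tc_t^*w_t.$$

Thus $\sum_ta_tw_t\le\Psi(k)$, and Lemma 9 gives $F_N\le2\Psi(k)$.

*Lower bound.* Take $k=\nu/32$. Call $t$ *terminal* if $a_t\ge M_t/2$, and then set $v(t)=N$. Otherwise $M_t\le2kc_t^*$, and we let $v(t)$ attain the maximum in $c_t^*$.

On $\mathbb R^{N+1}$, with orthonormal basis $e_0,\dots,e_N$, define

$$L(\theta)=\frac12\sum_t\lambda_t\langle\theta,e_t\rangle^2,\qquad\lambda_t=\frac1{2(1+\tau_{v(t)}-\tau_t)},\qquad\theta_0=Re_0.$$

At step $t$, add the noise $\pm(\nu\|\nabla L(\theta_{t-1})\|^2+\sigma^2)^{1/2}e_t$ with an independent fair sign.

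Coordinate $t$ is zero before time $t$. At time $t$ its second moment is $X_t=\eta_t^2(\nu G_{t-1}+\sigma^2)$, with $X_0=R^2$. It receives no further noise. By any time $s$ with $t\le s\le v(t)$, it has been multiplied by

$$\prod_{u=t+1}^s(1-\eta_u\lambda_t)\ge1-\lambda_t(\tau_s-\tau_t)\ge\tfrac12.$$

A terminal coordinate therefore contributes at least $a_tX_t/16\ge M_tX_t/32$ to $F_N$. A nonterminal coordinate contributes at least $\nu c_t^*X_t/16\ge M_tX_t$ to $\nu\sum_sc_sG_s$. Since

$$\sum_tM_tX_t=\Psi(k)+\nu\sum_sc_sG_s,$$

the terminal indices satisfy $\sum M_tX_t\ge\Psi(k)$. Hence $F_N\ge\Psi(k)/32$.

This proves (6). Applying its lower bound at noise level $7680(1+\nu)$ gives (7). $\square$

**Remark** (Constant learning rate $\eta\le1$)**.** If $k\le1/(2\eta)$, backward induction in (4) gives $M_t\le1+2k\eta\le2$. In the other direction, let $r=\lceil1/\eta\rceil$. The last $r$ values of $M$ are at least $1/2$. For $t\le N-r$, the choice $v=t+r-1$ gives $M_t\ge\frac{k\eta}4\min_{t<u\le t+r}M_u$. Thus $M_0$ grows exponentially in $N$ when $k>4/\eta$.

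### B.3 PROOF OF THEOREM 4

*The schedule.* Put

$$k=240/\rho,\qquad h=1/\lceil32k\rceil,\qquad\delta=(24k)^{-1/2},\qquad q=100.$$

The *mass* of a sequence is the sum of its entries. Products below denote concatenation, and powers denote repetition. Let $\mathsf P_0$ consist of $1/h$ *base steps* of size $h$. For $j\ge1$, define

$$\mathsf C_j=\mathsf P_{j-1}^{\,q}\,\mathsf P_{j-2}^{\,q^2}\cdots\mathsf P_0^{\,q^j},\qquad\mathsf P_j=\mathsf C_j\,(\delta\ell_j)\,\mathsf W_j,$$

where $\ell_j$ is the mass of $\mathsf C_j$, and $\mathsf W_j$ is $\mathsf C_j$ reversed. We call the middle step of $\mathsf P_j$ a *spike of level $j$*. We run $\mathsf W_J\mathsf C_J$ for some $J\ge1$.

If $N_j$ is the number of steps in $\mathsf C_j$, then

$$\ell_1=q,\quad\ell_{j+1}=q(3+\delta)\ell_j,\qquad N_1=q/h,\quad N_{j+1}=q(3N_j+1).\tag{16}$$

*Separation of spikes.* The mass strictly between distinct spikes of levels $i\le j$ is at least $4^{i-j}\ell_j$. To see this, consider the copy of $\mathsf P_j$ centered on the spike of level $j$. If the other spike lies outside it, the mass between them is at least $\ell_j$. Otherwise $i<j$, and the groups of copies of $\mathsf P_{i-1},\dots,\mathsf P_0$ next to the center lie between them. These groups have mass $q^{j-i}\ell_i\ge4^{i-j}\ell_j$.

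The same bound, with $j=J$, holds between a spike of level $i$ and either end of the schedule.

*A supersolution of (4).* Put $\mu_j=4\cdot32^{J-j}/\ell_J$. For a spike at step $u$, let $j(u)$ be its level. Define

$$Q_t=a_t+k\sum_{\text{spikes }u>t}\frac{\eta_u^2\,\mu_{j(u)}}{(1+\tau_{u-1}-\tau_t)^2}.$$

We prove two estimates. The first is

$$2Q_t\le\mu_j\quad\text{if step $t$ is a spike of level $j$, or if $t=0$ and $j=J$.}\tag{17}$$

By separation, $a_t\le4^{J-j}/\ell_J\le\mu_j/4$. The successive later spikes of level $i$ lie at distances at least $d,\ d+\ell_i,\ d+2\ell_i,\dots$, where $d=4^{-|i-j|}\ell_{\max\{i,j\}}$. With $x=\ell_i/d$, they contribute at most $k\delta^2\mu_i(x^2+x)$ to $Q_t$.

If $i\ge j$, then $x=4^{i-j}$. If $i<j$, then $x\le64^{i-j}$, because $q(3+\delta)\ge256$. In both cases

$$\mu_i(x^2+x)\le2\cdot2^{-|i-j|}\mu_j.$$

The total over all levels is at most $6k\delta^2\mu_j=\mu_j/4$. This proves (17).

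The second estimate is that, for every $t$,

$$k\sum_{\text{base steps }u>t}\frac{h^2Q_u}{(1+\tau_{u-1}-\tau_t)^2}\le\frac{Q_t}2.\tag{18}$$

The function $Q$ is a nonnegative combination of functions $u\mapsto\mathbf 1[u\le s](1+\tau_s-\tau_u)^{-e}$ with $e\in\{1,2\}$. It suffices to treat one of these. For a base step $u\in(t,s]$, put

$$X=1+\tau_{u-1}-\tau_t,\qquad Y=1+\tau_s-\tau_u,\qquad Z=1+\tau_s-\tau_t.$$

Since $h\le1$, we have $X+Y\ge Z$. Therefore

$$X^{-2}Y^{-e}\le\max\{X,Y\}^{-e}\min\{X,Y\}^{-2}\le4Z^{-e}(X^{-2}+Y^{-2}).$$

Each of $\sum_uhX^{-2}$ and $\sum_uhY^{-2}$ is at most $h\sum_{r\ge0}(1+rh)^{-2}\le2$. The left side of (18), for this one function, is thus at most $16khZ^{-e}\le Z^{-e}/2$. This proves (18).

By (4),

$$M_t\le a_t+k\sum_{u>t}\frac{\eta_u^2M_u}{(1+\tau_{u-1}-\tau_t)^2}.$$

Suppose that $M_u\le2Q_u$ for all $u>t$. By (17), the term $a_t$ and the spikes together contribute at most $Q_t$. By (18), so do the base steps. Backward induction gives $M_t\le2Q_t$ for all $t$, and in particular $M_0\le\mu_J$. Theorem 2 now yields

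$$\mathbb EL(\theta_{\rm last})\le8R^2/\ell_J.$$

*Counting steps.* By (16), $N_{j+1}+1\le300(N_j+1)$. The schedule therefore has at most $C_1300^{J-1}/\rho$ steps, where $C_1=2\cdot10^6$. Also $\ell_J\ge(300^{J-1})^p$ for $p=1+\sqrt\rho/1400$, because

$$\frac{\ln(1+\delta/3)}{\ln300}\ge\frac{\sqrt\rho}{229\ln300}\ge\frac{\sqrt\rho}{1400}.$$

If $\rho N\ge C_1$, choose the largest $J$ with $C_1300^{J-1}\le\rho N$. The error is then at most $8(300C_1)^2R^2(\rho N)^{-p}$. If $\rho N<C_1$, take no steps and use $L(\theta_0)\le R^2/2$. $\square$

### B.4 PROOFS OF THEOREM 5 AND PROPOSITION 6

Throughout, $\nu=1/\rho-1>0$.

*Proof of Theorem 5.* Write $\zeta=1+\mathrm i\sqrt\nu=\rho^{-1/2}e^{\mathrm i\vartheta}$, where $\cos\vartheta=\sqrt\rho$. Put

$$p=\frac{2(\pi-\vartheta)}\pi=1+\frac2\pi\arcsin\sqrt\rho,\qquad\alpha=\frac1p\in\Big(\frac12,1\Big),$$

$$U(r)=\ln|1-r\zeta|^2=\ln(1-2r+r^2/\rho).$$

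We use the classical identity

$$\int_0^\infty\ln(1+zr)\,r^{-1-\alpha}dr=\frac{\pi z^\alpha}{\alpha\sin\pi\alpha},\qquad z\in\mathbb C\setminus(-\infty,0].$$

For $z>0$ it follows from integration by parts and Euler's reflection formula, and it extends by analytic continuation. Take $z=-\zeta$. Since $\alpha(\pi-\vartheta)=\pi/2$, the real part gives $\int_0^\infty U(r)r^{-1-\alpha}dr=0$. The function $U$ is negative on $(0,2\rho)$ and positive beyond. Hence the same integral over any $[x,\infty)$ is nonnegative.

Let $\varepsilon=N^{-p}$, and let $\Lambda$ satisfy $\mathbb P(\Lambda>x)=(\varepsilon/x)^\alpha$ for $x\ge\varepsilon$. We have just shown that $\mathbb EU(\eta\Lambda)\ge0$ for every $\eta\ge0$. Moreover, $\mathbb P(\Lambda>1)=1/N$ and $\mathbb E[\ln\Lambda\mid\Lambda>1]=p\le2$.

We next truncate $\Lambda$ at $1$. We have $|1-\eta\zeta|^2\ge1-\rho$ and $1-\eta\Lambda\zeta=\Lambda(1-\eta\zeta)-(\Lambda-1)$. Thus, on the event $\Lambda>1$,

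$$U(\eta\Lambda)-U(\eta)\le\ln\frac{4\Lambda^2}{1-\rho}.$$

Replacing $\Lambda$ by $\min\{\Lambda,1\}$ therefore lowers the expectation by at most $\frac1N\big(4+\ln\frac4{1-\rho}\big)$.

The function $rU'(r)$ is bounded. Rounding to a fine finite geometric grid in $[\varepsilon,1]$ thus costs at most a further $1/N$, uniformly in $\eta$. We obtain values $\lambda_j\in[\varepsilon,1]$ and probabilities $\pi_j$, for $j=1,\dots,d$, with

$$\sum_j\pi_jU(\eta\lambda_j)\ge-\frac1N\Big(5+\ln\frac4{1-\rho}\Big)\qquad\text{for all }\eta\ge0.$$

On $\mathbb C^d=\mathbb R^{2d}$, take $L(\theta)=\frac12\sum_j\lambda_j|\theta^j|^2$ and $\theta_0^j=R\sqrt{\pi_j}$. Let $g_t=(1\pm\mathrm i\sqrt\nu)\nabla L(\theta_{t-1})$ with independent fair signs. This estimator is unbiased and has concentration $\rho$. For either sign, step $t$ multiplies $|\theta^j|^2$ by $e^{U(\eta_t\lambda_j)}$. Jensen's inequality gives

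$$L(\theta_N)\ge\frac{\varepsilon R^2}2\exp\Big(\sum_t\sum_j\pi_jU(\eta_t\lambda_j)\Big)\ge\frac{1-\rho}{8e^5}R^2N^{-p}.$$

Finally, $8e^5<1200$. $\square$

**Remark.** For one-dimensional interpolating least squares with curvature $\lambda$, an independently drawn mini-batch gradient has the form $A\nabla L$, where $\mathbb EA=1$ and $\mathbb EA^2=1/\rho_b$. If $\rho_b=\rho$, then $\mathbb E(1-\eta\lambda A)^2=e^{U(\eta\lambda)}$. For a predetermined schedule, some single $\lambda_j$ therefore gives the same bound in expectation.

*Proof of Proposition 6.* Take $L(x,y)=\frac12(\lambda x^2+y^2)$ with $\lambda=\min\{1,\nu/(4N)\}$, and start at $(R,0)$. Add the noise $\pm\sqrt\nu\,\|\nabla L\|\,(0,1)$ with independent fair signs. Then

$$\mathrm{tr}(HS_b)=\nabla L^\top H\nabla L+\nu\|\nabla L\|^2.$$

Wherever the gradient is nonzero, (3) forces $\eta_t\le2/\nu$. The first coordinate receives no noise, so by induction $x_t\ge R(1-2\lambda t/\nu)\ge R/2$ for $t\le N$, and the gradient never vanishes. Hence $L(\theta_N)\ge\lambda R^2/8$. $\square$
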